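# Termination of max-plus policy iteration from a single delay inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat: for a max-plus polynomial matrix with no zero row and no circuit of zero delay, their version of Howard's algorithm never repeats a policy, and it stops with a generalized eigenmode. One inequality between affine functions replaces the usual separate comparisons of gains and of biases.

## I. Introduction

Let $\mathbb{R}_{\max}$ denote $\mathbb{R}\cup\{-\infty\}$, with max as its addition $\oplus$ and $+$ as its multiplication. A *polynomial matrix* is a finite formal sum $\mathcal{A}=\bigoplus_t A_t\gamma^t$, with real exponents $t\ge 0$ and coefficients $A_t\in(\mathbb{R}_{\max})^{n\times n}$. Its multigraph has nodes $1,\dots,n$. Each finite entry $(A_t)_{ij}$ gives an edge $e=(i,t,j)$ from $i$ to $j$, of *weight* $w(e)=(A_t)_{ij}$ and *delay* $\tau(e)=t$. We write $\mathcal{E}$ for the set of edges, $\mathcal{E}_i$ for the set of those leaving $i$, and $w(c),\tau(c)$ for the total weight and delay of a circuit $c$.

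Throughout, $\mathcal{A}$ is *good* in the sense of [2]: every $\mathcal{E}_i$ is nonempty, and $\tau(c)>0$ for every circuit $c$. The matrix defines the system

$$y_i(s)=\max_{e=(i,t,j)\in\mathcal{E}_i}\bigl(w(e)+y_j(s-t)\bigr),\qquad i=1,\dots,n. \tag{1}$$

A pair $(\eta,x)\in(\mathbb{R}^n)^2$ is a *generalized eigenmode* if $y(s)=x+s\eta$ satisfies (1) for all large real $s$. This is Eqn (15) of [2], in ordinary notation. One calls $\eta$ the *gain* and $x$ the *bias*.

Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat [2] compute generalized eigenmodes by a form of Howard's policy iteration [7]. Their main result [2, Th. IV.5] states that the algorithm makes fewer iterations than there are policies, with $O(|\mathcal{E}|)$ time per iteration and $O(n)$ working space. For termination they refer to the argument of Denardo and Fox [4], based on a maximum principle, and to an algebraic version of it in [3].

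The simplest proofs known to us argue directly on the graph. See [6, Ch. 6] for a textbook account, and [9, §4] and [8] for recent versions with unit delays (the latter for games). The usual direct argument has four stages.

1. The old gain does not decrease along the edges of the new policy, so it is constant on each circuit of that policy.
2. The bias inequalities can therefore be summed around each circuit. Propagating the result shows that the gain does not decrease from one iteration to the next.
3. Where the gain is unchanged, the old gain is constant along the whole new path, and this path ends in an old circuit.
4. A second propagation compares the biases along such paths.

The same separation between gains and degenerate iterations appears for stochastic games in [1].

The stages arise because the bias inequality is only available on edges across which the gain does not jump, and these edges must first be located. We avoid locating them. If $d_i(s)$ is the change of the function $x_i+s\eta_i$ during one iteration, then *every* edge $(i,t,j)$ of the new policy satisfies

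$$d_i(s)\ge d_j(s-t)\qquad\text{for large } s,$$

and the inequality is strict when the edge is new. Reading it around the circuits, and then along the paths leading to them, does the work of all four stages. The comparison makes no distinction between gain and bias improvements, or between degenerate and nondegenerate iterations. It uses no maximum principle and no spectral theory.

Two ingredients are borrowed. Subtracting the value equations of consecutive policies goes back to Howard [7]. Ordering affine functions by their germs at infinity, in order to analyse policy iteration, is due to Gaubert and Gunawardena [5] and to Cochet-Terrasson, Gaubert and Gunawardena [3]; these works are the closest in spirit to ours. Our contribution is the short argument of §IV, not the theorem or this language.

Section II fixes the notation for germs. Section III recalls the algorithm of [2] and establishes the cost of an iteration. Section IV proves termination, and Section V gives two examples. No proof relies on a cited result.

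## II. Some classical elements on germs of affine functions

Let $\mathbb{G}$ be the set of affine functions $f:\mathbb{R}\to\mathbb{R}$. Write $f\le g$ if $f(s)\le g(s)$ for all large $s$. This is a total order, compatible with addition: slopes are compared first, then intercepts. Vectors in $\mathbb{G}^n$ are compared entrywise.

We let $\gamma^t$ act as a delay: $(\gamma^tf)(s)=f(s-t)$. This map is additive and strictly increasing. It preserves slopes and fixes constants. Moreover $\gamma^t\gamma^{t'}=\gamma^{t+t'}$, and

$$f-\gamma^t f=t\times\operatorname{slope}(f). \tag{2}$$

We identify a pair $(\eta,x)$ with the vector $u\in\mathbb{G}^n$ given by $u_i(s)=x_i+s\eta_i$. For an edge $e=(i,t,j)$, put

$$e[u]=w(e)+\gamma^t u_j .$$

This function has slope $\eta_j$ and intercept $w(e)-t\eta_j+x_j$. Since there are finitely many edges, $u$ is a generalized eigenmode if and only if

$$u_i=\max_{e\in\mathcal{E}_i}e[u]\qquad\text{in }\mathbb{G},\text{ for all } i. \tag{3}$$

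## III. The max-plus policy iteration algorithm

The three algorithms below are Algorithms IV.1, IV.3 and IV.4 of [2], in the notation of §II. As in [2], arithmetic is exact and has unit cost, and the input is not counted in the working space.

A *policy* $\pi$ picks an edge $\pi(i)\in\mathcal{E}_i$ at each node $i$. Following these edges from any node leads to exactly one circuit, called a circuit of $\pi$. A *value* of $\pi$ is a vector $u\in\mathbb{G}^n$ such that

$$u_i=\pi(i)[u]\qquad\text{for all } i. \tag{4}$$

Thus $u_i$ is determined by $u_j$, for any node $j$ on the path of $\pi$ from $i$.

ALGORITHM III.1 (VALUE DETERMINATION). Input: a policy $\pi$. Output: a value $u$ of $\pi$. For each circuit $c$ of $\pi$:

1. Choose any node $r$ of $c$ as its *root*. Give $u_r$ the slope $w(c)/\tau(c)$ and any intercept.
2. Working backwards from $r$, define $u_i$ by (4) at all other nodes leading to $r$.

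Equation (4) also holds at the root, since $\pi(r)[u]=w(c)+\gamma^{\tau(c)}u_r=u_r$ by (2). Every node leading to $c$ receives the slope $w(c)/\tau(c)$, so *the slopes depend only on the policy*.

To implement the algorithm, tabulate the predecessor lists of $\pi$, which have total size $n$. From a node that has no value yet, follow $\pi$ until a node repeats; this finds a new circuit. The backward search then treats all nodes leading to this circuit, including those just traversed. Each node is handled a bounded number of times, so the time and space are $O(n)$.

ALGORITHM III.2 (POLICY IMPROVEMENT). Input: a policy $\pi$ and a value $u$ of $\pi$. Output: a policy $\pi'$, unless the algorithm stops.

1. Compute $b_i=\max_{e\in\mathcal{E}_i}e[u]$ for all $i$; by (4), $b\ge u$. If $b=u$, stop.
2. Let $J$ be the set of nodes $i$ at which $b_i$ has a larger slope than $u_i$.
   - (a) If $J\neq\emptyset$, then at each $i\in J$ take for $\pi'(i)$ any $e\in\mathcal{E}_i$ such that $e[u]$ has the slope of $b_i$.
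   - (b) If $J=\emptyset$, then at each $i$ with $b_i>u_i$ take for $\pi'(i)$ any $e\in\mathcal{E}_i$ such that $e[u]=b_i$.
3. At all other nodes, set $\pi'(i)=\pi(i)$.

It suffices to scan the edges while keeping one best edge per node. This takes $O(|\mathcal{E}|)$ time and $O(n)$ space.

ALGORITHM III.3 (POLICY ITERATION). Start from any policy $\pi_1$, with a value $u^1$ given by Algorithm III.1. For $k=1,2,\dots$:

1. Apply Algorithm III.2 to $\pi_k$ and $u^k$. If it stops, return $u^k$. Otherwise call its output $\pi_{k+1}$.
2. Compute a value $u^{k+1}$ of $\pi_{k+1}$ by Algorithm III.1, giving each root the intercept that it had in $u^k$.

We denote by $N_H$ the number of completed iterations, that is, of changes of policy.

Consider one iteration, from $(\pi,u)$ to $(\pi',u')$. Say that node $i$ *switches* if $\pi'(i)\ne\pi(i)$. We need two properties.

- **(S)** Some node switches, and $\pi'(i)[u]>u_i$ at every node $i$ that switches.
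- **(C)** $u'=u$ on every circuit common to $\pi$ and $\pi'$.

Property (S) is read off from Algorithm III.2. For (C), the root chosen on a common circuit $c$ keeps both its slope $w(c)/\tau(c)$ and its intercept, and (4) carries the equality around $c$.

## IV. Termination of the algorithm

Call a circuit of $\pi'$ *new* if it is not a circuit of $\pi$, or equivalently if one of its nodes switches.

LEMMA IV.1 (COMPARISON). *Let $\mathcal{A}$ be good, and let $u,u'$ be values of policies $\pi,\pi'$ satisfying* (S) *and* (C). *Then $u'\ge u$ and $u'\ne u$. At each node of a new circuit, the slope increases strictly.*

*Proof.* Put $d=u'-u$. If $\pi'(i)=(i,t,j)$, then (4) for $u'$ gives $d_i-\gamma^td_j=\pi'(i)[u]-u_i$. The right side is positive if $i$ switches, by (S), and zero otherwise, by (4) for $u$. Hence

$$d_i\ge\gamma^t d_j,\qquad\text{strictly if } i \text{ switches.} \tag{5}$$

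Let $i$ lie on a circuit $c$ of $\pi'$. If $c$ is new, chaining (5) once around $c$ gives $d_i>\gamma^{\tau(c)}d_i$. Since $\tau(c)>0$, (2) shows that $d_i$ has positive slope. If $c$ is not new, then $d_i=0$ by (C).

So $d\ge0$ on the circuits of $\pi'$. Every node leads to one of them, so (5) gives $d\ge0$ everywhere, and then $d_i>0$ wherever $i$ switches. □

The intercepts in Algorithm III.3 are inherited from earlier iterations, so $u^k$ depends on the history as well as on $\pi_k$. Strict increase of $u^k$ is therefore not enough by itself to exclude a repeated policy. The last assertion of the lemma settles this point.

THEOREM IV.2 ([2, Th. IV.5]). *Let $\mathcal{A}$ be a good polynomial matrix. Whatever choices are made in Algorithm III.3, no policy occurs twice. The algorithm returns a generalized eigenmode after $N_H<\prod_i|\mathcal{E}_i|$ iterations. Each iteration takes $O(|\mathcal{E}|)$ time, and the working space is $O(n)$.*

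*Proof.* Suppose that $\pi_p=\pi_q$ with $p<q$. By Lemma IV.1,

$$u^p\le u^{p+1}\le\dots\le u^q\qquad\text{and}\qquad u^p\neq u^q .$$

The two ends of this chain have the same slopes, because they come from the same policy. So no slope changes along the chain, and by the lemma none of these iterations creates a new circuit. Each circuit of $\pi_q$ is thus common to all of $\pi_p,\dots,\pi_q$, and (C) gives $u^p=u^q$ on it. By (4), two values of one policy that agree on its circuits agree everywhere. This contradicts $u^p\ne u^q$.

There are $\prod_i|\mathcal{E}_i|$ policies, so the algorithm stops, and the bound holds because $\pi_1,\dots,\pi_{N_H+1}$ are distinct. The stopping test is exactly (3). The costs follow from §III, since $n\le|\mathcal{E}|$ and only two consecutive policies and values need to be stored. □

We also recover [2, Cor. IV.6]. Let $K_0$ be the largest delay of an edge.

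COROLLARY IV.3. *Every good polynomial matrix admits a generalized eigenmode $(\eta,x)$. If $y$ is bounded on $[-K_0,0)$ and satisfies* (1) *for $s\ge0$, then the cycle time $\lim_{s\to\infty}y(s)/s$ exists and equals $\eta$.*

*Proof.* The theorem provides $(\eta,x)$. For $K$ large, $z(s)=x+(s+K)\eta$ satisfies (1) for all $s\ge0$. Choose $M$ such that $|y_i-z_i|\le M$ on $[-K_0,0)$ for all $i$. The right side of (1) preserves this bound.

Any $n$ consecutive edges contain a circuit, so their total delay is at least the smallest positive edge delay. The recursion (1), started at a given $s$, therefore reaches $[-K_0,0)$ within a finite depth. Induction on this depth gives $|y_i(s)-z_i(s)|\le M$ for all $s\ge 0$. Divide by $s$. □

*Remark IV.4.* The termination argument uses the update rules only through (S) and (C). One may thus switch any nonempty set of nodes to any improving edges, mix gain and bias improvements in one iteration, and choose the intercept freely at the root of a new circuit. The convention of setting the bias to zero at a node fixed in advance for each circuit also satisfies (C).

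## V. Examples

### A. Illustrative example

Consider the last iteration of the run in [2, §V.A], where all delays equal 1. Node 3 alone switches, and the new policy is $1\to4$, $2\to3$, $3\to4$, $4\to3$. Subtracting the values listed there gives

$$d(s)=\bigl(s-\tfrac32,\ \ s-\tfrac12,\ \ s+\tfrac12,\ \ s-\tfrac12\bigr).$$

In agreement with (5),

$$d_1=\gamma d_4,\qquad d_2=\gamma d_3,\qquad d_3=2+\gamma d_4,\qquad d_4=\gamma d_3 .$$

Around the new circuit $3\to4\to3$ we find $d_3-\gamma^2d_3=2$. By (2), the gain rises by 1, as it does from $9/2$ to $11/2$.

### B. Property (C) cannot be omitted

Take three nodes, with loops at 1 and 2 and edges $3\to1$ and $3\to2$, all of weight 0 and delay 1. Under either policy, $u_1$ and $u_2$ are arbitrary constants. Suppose that each value determination assigns 0 to the loop selected by node 3, and 1 to the other loop. Then (S) holds at every iteration, and node 3 switches forever. This is a small instance of the known cycling caused by non-unique biases; see [1].
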